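# Hysteresis Is Exactly What Logical Reasoning Adds to Certifiably Robust Conformal Prediction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Learning-reasoning pipelines such as COLEP smooth many models separately and combine them through weighted implication rules. Their advantage has been analyzed relative to the main model they contain. We measure it against the *best* single smoothed model with the same Monte Carlo resolution, allowing any architecture and any noise level. For every bounded-degree family of rule bases with bounded weights, we prove that the certified radius added by reasoning converges, as the resolution grows, to the half-width of the family's hysteresis loop. We compute this quantity exactly for degree $\Delta$ and weight $w$. It is positive precisely when $(\Delta-1)\tanh(w/4)>1$. With unbounded degrees and bounded rule weight at the predicted label, rule trees of depth two add nothing, however many rules and circuits are combined. Trees of depth three attain the largest possible gain.

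## 1 Introduction

Randomized smoothing certifies a model against $\ell_2$ perturbations (Cohen et al., 2019) and yields conformal prediction sets that remain valid under attack (Gendler et al., 2022). COLEP (Kang et al., 2024) adds logical knowledge. It smooths a main model and many concept models, then passes their certified intervals through probabilistic circuits that encode rules such as *IsStopSign* $\Rightarrow$ *IsOctagon*.

Such a pipeline could beat its main model for two reasons. The concept models may have learned something that the main model missed, in which case a better single model would close the gap. Alternatively, reasoning after smoothing may produce certificates that no single smoothed model can produce. We ask: *As a knowledge base grows, how much certified radius can it add to the best single smoothed model? Which property of the rules determines the amount?*

We show that the property is **hysteresis**: the ability of arbitrarily remote facts to decide a label although every nearer model has been shifted against them. Theorem 1 identifies the gain with the largest such shift. Theorem 2 evaluates it for all rule bases of a given degree and weight, including those with cycles. Theorem 3 treats unbounded degrees and covers the star-shaped circuits described in COLEP's experiments.

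**Related work.** Gürel et al. (2021) and Kang et al. (2024) compare a pipeline with its own main model, and Yang et al. (2022a) certify Markov logic reasoning. Closest to our question, Yang et al. (2022b) compare ensembling before and after smoothing, and Petrov et al. (2023) bound an ensemble's advantage over its constituents. These works do not optimize over the competing model.

The threshold in Theorem 2 is the classical critical field of the Ising model on a regular tree (Georgii, 2011, Ch. 12). Jonasson and Steif (1999) relate phase coexistence in a nonzero field to nonamenability. We use the self-avoiding-walk tree of Weitz (2006) and a standard second-moment argument (Ingster and Suslina, 2003). We also split Gaussian noise into two stages, a device for which we claim no novelty (compare Lyu et al., 2024). Our contribution is the exact value of the gain, uniformly in the size of the knowledge base.

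## 2 Preliminaries

Let $\Phi$ and $\varphi$ be the standard normal distribution function and density. Write
$$\operatorname{sig}(y)=\frac1{1+e^{-y}},\qquad \theta(u)=\log\frac{\Phi(u)}{\Phi(-u)} .$$
The projection of $t$ onto $[-H,H]$ is $[t]_H$. A scalar added to a vector is added to every coordinate.

**Smoothing.** A *model* is a measurable function $f:\mathbb R^d\to[0,1]$. Put $P_\tau f(x)=\mathbb E f(x+\tau Z)$, where $Z\sim\mathcal N(0,I)$. The probit $\Phi^{-1}(P_\tau f)$ is $1/\tau$-Lipschitz unless it is identically infinite (Salman et al., 2019).

With $N$ noise samples, probabilities can be resolved only down to order $1/N$. We represent this by clipping probits at a *resolution* $H$, where $\Phi(-H)=1/N$.

**Circuits.** A circuit has Boolean variables $\mu_1,\dots,\mu_m$, a target $j$, and a weight $w_{il}\ge0$ for each rule $i\Rightarrow l$ with $i\ne l$. Given probits $u$, it defines the distribution of Kang et al. (2024, Sec. 3.2):
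$$\mathbb P_u(\mu)\propto\prod_i\Phi(u_i)^{\mu_i}\Phi(-u_i)^{1-\mu_i}\,
\exp\Big(-\sum_{i,l}w_{il}\,\mu_i(1-\mu_l)\Big).$$
Let $L(u)$ be the log-odds of $\mu_j=1$. It is nondecreasing in every coordinate (Appendix B). Setting $u_i=\pm\infty$ pins variable $i$ to true or false.

The *rule graph* joins $i$ and $l$ if their *edge weight* $\bar w_{il}=w_{il}+w_{li}$ is positive. The *target weight* is $\sum_i\bar w_{ij}$. A circuit is *homogeneous* if no variable is both an antecedent and a consequent. A family of circuits is *bounded* if its degrees and edge weights are uniformly bounded. All families are nonempty.

## 3 Learning-Reasoning Pipelines versus the Best Single Model

### 3.1 Certified gain

We measure lengths in units of the pipeline's noise level $\sigma$. A perturbation bound $\delta$ then becomes $r=\delta/\sigma>0$, which is fixed throughout.

A *pipeline over a family* $\mathcal C$ has models $f_1,\dots,f_m$, with repetitions allowed. It mixes finitely many circuits from $\mathcal C$ with a common target $j$, using a probability vector $\beta$. Put
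$$h_i(x)=[\Phi^{-1}(P_1f_i(x))]_H,\qquad F(u)=\sum_\nu\beta_\nu\operatorname{sig}(L^{(\nu)}(u)).$$
Label $j$ enters the prediction set when $F(h(x))\ge\lambda$. The threshold $\lambda$ is arbitrary, so our results do not depend on the calibration procedure. Inclusion and exclusion are certified at radius $r$ on the sets
$$A=\{x:F(h(x)-r)\ge\lambda\},\qquad B=\{x:F(h(x)+r)<\lambda\}.$$
By monotonicity, this is the exact certificate over the box $h(x)+[-r,r]^m$.

A *single model* is a function
$$S(x)=\tau[\Phi^{-1}(P_\tau f(x))]_H$$
with arbitrary $f$ and $\tau>0$. It includes the label when $S(x)\ge c$ and certifies radius $|S(x)-c|$. This is the usual certificate for a thresholded smoothed score (Gendler et al., 2022; Zargarbashi and Bojchevski, 2025).

**Definition 1** (Certified Gain). The radius at which a single model can match a pipeline, and the gain of a family, are
$$\rho_H=\tfrac12\sup_{f,\tau}\Big(\inf_AS-\sup_BS\Big),\qquad \Gamma_H(\mathcal C)=r-\inf\rho_H .$$
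The last infimum is over all pipelines over $\mathcal C$, of every size and input dimension, with $A$ and $B$ nonempty.

A constant model gives $\rho_H\ge0$, so $\Gamma_H\le r$.

### 3.2 Hysteresis of a family of circuits

Let $L_\ell^+(u)$ and $L_\ell^-(u)$ be the log-odds of the target when all variables at graph distance at least $\ell$ from it are pinned to true and to false, respectively.

**Definition 2** (Coercive Radius). A family has *hysteresis at* $s>0$ if, for every $\ell\ge1$, some circuit in it and some real vector $u$ satisfy
$$L_\ell^+(u-s)>L_\ell^-(u+s).\tag{1}$$
Its *coercive radius* $r_*(\mathcal C)$ is the supremum of such $s$, or $0$ if there is none.

By monotonicity, the family has hysteresis at every $s\in(0,r_*)$. The definition involves only the rules, and makes no reference to models, data or a competitor.

## 4 Exact Certified Gain of the Reasoning Component

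All proofs are in the appendices.

**Theorem 1** (Certified Gain Equals the Coercive Radius). *For every bounded family $\mathcal C$,*
$$\lim_{H\to\infty}\Gamma_H(\mathcal C)=\min\{r,\,r_*(\mathcal C)\}.$$
*Moreover, fix $0<s_0<\min\{r,r_*\}$ and a sufficiently large $H$. For all large $k$, there is a pipeline of resolution $H$, with one circuit and $O(k)$ distinct models, such that any single model matching it at radius $r-s_0$ needs resolution $\Omega(\sqrt{\log k})$.*

*Remarks.* In input units, reasoning adds exactly $\min\{\delta,\sigma r_*\}$. Any radius below $\delta-\sigma r_*$ can be matched with a sampling budget independent of the numbers of models, rules and circuits. To match a fixed positive radius above it, the budget must grow at least polynomially with the number of distinct models. A finite family has $r_*=0$, so the gain is a property of growing knowledge bases.

The matching construction uses the same noise level for every label. Let $\underline C(x)$ be the labels whose inclusion the pipeline certifies, and $\overline C(x)$ those whose exclusion it does not certify. For $0<\rho<r-r_*$ and large $H$, one smoothed model with an output for each label produces sets $C'$ with
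$$\underline C(x)\subseteq C'(x')\subseteq\overline C(x)\qquad\text{whenever }\|x'-x\|_2<\rho .$$
It therefore inherits the certified coverage $\mathbb P[Y\in\underline C(X)]$ and the certified set size $\mathbb E|\overline C(X)|$ on every data distribution.

## 5 Theoretical Analysis of Knowledge Rules

### 5.1 Rules of bounded degree

For $\Delta\ge3$ and $w>0$, let $\mathcal B_{\Delta,w}$ contain all circuits with degrees at most $\Delta$ and edge weights at most $w$. Define
$$\psi_w(y)=2\operatorname{artanh}\big(\tanh\tfrac w4\,\tanh\tfrac y2\big),\qquad
t_*=\max_{y\ge0}\big\{(\Delta-1)\psi_w(y)-y\big\}.$$

**Theorem 2** (Coercive Radius at Given Degree and Weight). *We have*
$$r_*(\mathcal B_{\Delta,w})=\theta^{-1}(t_*).$$
*The homogeneous circuits in $\mathcal B_{\Delta,w}$ have coercive radius at least*
$$\tfrac12\big[\theta^{-1}(\Delta w/2+t_*)-\theta^{-1}(\Delta w/2-t_*)\big].$$
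*For both families, the limiting gain is positive if and only if $(\Delta-1)\tanh(w/4)>1$.*

*Remarks.* Below this threshold, no amount of knowledge gives a limiting advantage over the best single model. Above it, trees already attain the optimum. Cycles, unequal weights and mixtures of circuits cannot increase it.

### 5.2 Rules of unbounded degree

Let $\mathcal T_{D,W}$ contain the circuits with target weight at most $W>0$ in which the target's component is a tree of depth at most $D$, rooted at the target. Degrees and all other weights are unrestricted.

**Theorem 3** (Depth Two versus Depth Three).

1. $\lim_{H\to\infty}\Gamma_H(\mathcal T_{2,W})=0$.
2. *Suppose that $\mathcal C$ has target weights at most $W$ and contains the homogeneous circuits of $\mathcal T_{3,W}$. Then*
$$\lim_{H\to\infty}\Gamma_H(\mathcal C)=\min\{r,\,\theta^{-1}(W/2)\}.$$

*Remarks.* Kang et al. group rules into circuits by disjoint attributes, such as shapes or colors. When each class implies at most one attribute per circuit, the components are stars, and part 1 applies to any number of classes and circuits. This is consistent with their improvements over a particular trained model: at high resolution, a better single model can reproduce the certificates at nearly the same radius. Part 2 shows that Theorem 1 needs its boundedness assumption, since a family of bounded depth has no hysteresis.

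## 6 Numerical Values

COLEP's experiments use $w=1.5$ and $\delta/\sigma=0.5$. For these parameters our formulas give the following values.

| Rule family | Limiting gain, out of $r=0.5$ |
|---|---|
| Stars and depth-two trees | $0$ |
| Degree at most 3 | $0$ |
| Degree at most 4 | $\approx0.02$ |
| Degree at most 5 | $\approx0.23$ |
| Degree at most 6 | $0.5$ (here $r_*\approx0.51$) |
| Depth-three trees, $W=1.5$ | $\approx0.47$ |

**Conclusion.** For bounded families of implication rules, the certified radius that reasoning adds to the best single smoothed model is exactly the coercive radius. Hysteresis is thus the criterion for whether such a knowledge base can offer more than a better single model could.

# Appendix

## A Discussions and Limitations

The comparison concerns sampling resolution. It ignores estimation error within the clipping range, and the cost of training or evaluating a model. The gain is a supremum over tasks, and the examples that approach it are large and synthetic. We do not treat certificates that use gradients or the full distribution of a score, or rules other than implications between two variables.

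## B Preliminaries

**Probits.** The function $\Lambda=\varphi/\Phi$ is convex and satisfies $-1<\Lambda'<0$ (Sampford, 1953). Since $\Lambda(0)=\sqrt{2/\pi}$, we have $\Lambda(u)\le1+\max\{-u,0\}$. The derivative $\theta'(u)=\Lambda(u)+\Lambda(-u)$ is even and convex. Hence, for $s\ge0$,
$$1\le\theta'(u)\le|u|+2,\qquad|\theta''|\le1,\qquad\theta(u+s)-\theta(u-s)\ge2\theta(s).\tag{2}$$

Every affine function $g(x)=c+\langle v,x\rangle$ with $\|v\|_2\le1$ equals $\Phi^{-1}(P_1f)$ for some model $f$. Take $f=\Phi\big(g/\sqrt{1-\|v\|_2^2}\big)$, or $f=\mathbb I[g\ge0]$ if $\|v\|_2=1$.

**Monotonicity.** Let $\mathbb P$ and $\mathbb P'$ be strictly positive distributions on a Boolean cube. Suppose that $\mathbb P(\mu_v=1\mid\zeta)\le\mathbb P'(\mu_v=1\mid\zeta')$ for every $v$ and all assignments $\zeta\le\zeta'$ of the other variables. Holley's theorem states that every increasing event is then at least as likely under $\mathbb P'$ as under $\mathbb P$ (Georgii et al., 2001, Thm. 4.8).

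In a circuit, the conditional log-odds of $v$ is
$$\theta(u_v)+\sum_i\big(w_{iv}\mu_i-w_{vi}(1-\mu_i)\big),\tag{3}$$
which is nondecreasing in $u_v$ and $\mu$. Thus $L$ is nondecreasing, and by continuity this includes pinned coordinates. If the target weight is at most $W$, then $L(u)=\theta(u_j)+M(u)$, where $M$ is nondecreasing, does not depend on $u_j$, and satisfies $|M|\le W$. In particular,
$$L(u+s)\ge L(u)+s\qquad(s\ge0).\tag{4}$$

**Trees.** In a rooted tree, let $Y_v$ be the log-odds of $v$ in its own subtree. Summing out its children gives
$$Y_v=\theta(u_v)+\sum_c\psi_{vc}(Y_c),\qquad
\psi_{vc}(y)=\log\frac{e^y+e^{-w_{vc}}}{e^{y-w_{cv}}+1}=o+\psi_{\bar w_{vc}}(y-o),\tag{5}$$
where $o=(w_{cv}-w_{vc})/2$. The range of $\psi_{vc}$ has length $\bar w_{vc}$. The derivative
$$\psi_w'(y)=\frac{\sinh(w/2)}{\cosh(w/2)+\cosh y}$$
is even, decreases in $|y|$, increases in $w$, and satisfies $|(\log\psi_w')'|\le1$. Consequently, if $\bar w_{vc}\le w$,
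$$\psi_{vc}(y)-\psi_{vc}(y')\le2\psi_w\big((y-y')_+/2\big).\tag{6}$$

**Cycles.** In a binary pairwise model with positive edge factors, the marginal of $j$ equals the root marginal on the tree of self-avoiding walks from $j$ (Weitz, 2006; Jung and Shah, 2006). Nodes and edges of this tree inherit their factors from the graph. The exception is that leaves closing a cycle are pinned, to values that depend only on the graph. Degrees do not increase, and a node at depth $i$ copies a variable at distance at most $i$ from $j$.

## C Omitted Proofs in Section 4

### C.1 Constructing a single model

Let $0<\epsilon<r$. A random vector $V\in[-H,H]^m$ is an $(\epsilon,p)$-*reading* of $h\in[-H,H]^m$ if, for some $\xi\ge H+r+3$,
$$\mathbb E\,e^{\xi(|V_i-h_i|-\epsilon)}\le p\qquad\text{for all }i.\tag{7}$$
This implies $\mathbb P[|V_i-h_i|>\epsilon]\le p$. The coordinates may be dependent.

**Lemma 1** (Reading from a Noisy Input). *Let $0<\tau<1$ and suppose that $\xi:=\epsilon(\tau^{-2}-1)\ge H+r+3$. Define*
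$$V_i(y)=\big[\Phi^{-1}\big(P_{\sqrt{1-\tau^2}}f_i(y)\big)\big]_H .$$
*For every $x$, the vector $V(x+\tau Z)$ is an $(\epsilon,p)$-reading of $h(x)$ with $p=3e^{-\epsilon(\xi-1-H)/2}$.*

*Proof.* Fix $i$. If $f_i$ is almost everywhere $0$ or almost everywhere $1$, then $V_i=h_i$. Otherwise, let $v$ and $g$ be the unclipped versions of $V_i(x+\tau Z)$ and $h_i(x)$. Then $\mathbb E\Phi(v)=\Phi(g)$, and $v$ is $a$-Lipschitz in $Z$, where $a^2=\tau^2/(1-\tau^2)=\epsilon/\xi$. Gaussian concentration gives $\mathbb Ee^{t(v-\mathbb Ev)}\le e^{t^2a^2/2}$ for all real $t$ (Boucheron et al., 2013, Thm. 5.5).

Suppose that $g>-H$. Concavity of $\log\Phi$ gives
$$1=\frac{\mathbb E\Phi(v)}{\Phi(g)}\le\mathbb Ee^{\Lambda(g)(v-g)}\le e^{\Lambda(g)(\mathbb Ev-g)+\Lambda(g)^2a^2/2}.$$
Thus $g-\mathbb Ev\le(1+H)a^2/2$, and so $\mathbb Ee^{\xi(g-v)}\le e^{\epsilon(1+H+\xi)/2}$. Symmetrically, the same bound holds for $\mathbb Ee^{\xi(v-g)}$ when $g<H$. Clipping gives
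$$e^{\xi|V_i-h_i|}\le1+\mathbb I[g>-H]\,e^{\xi(g-v)}+\mathbb I[g<H]\,e^{\xi(v-g)}.$$
Take expectations and multiply by $e^{-\xi\epsilon}$. ∎

Call a family $\epsilon$-*decodable* if there are constants $r'\in[\epsilon,r)$ and $\kappa$ with the following property. Each circuit has a measurable function $\hat L$ such that, for every $H$, $h$, $p$ and $(\epsilon,p)$-reading $V$ of $h$,
$$\mathbb P\big[\hat L(V)\notin[L(h-r'),L(h+r')]\big]\le\kappa p.\tag{8}$$

**Lemma 2** (Matching Arbitrary Mixtures). *If $\mathcal C$ is $\epsilon$-decodable and has target weights at most $W$, then $\limsup_H\Gamma_H(\mathcal C)\le r-\epsilon$.*

*Proof.* Consider any pipeline and a reading $V$ of $h$. Put
$$I=[\theta(V_j-2r)-W,\ \theta(V_j+2r)+W].$$
By (2), its length is at most $K=2W+4r(H+2r+2)$. Let $\tilde L^{(\nu)}$ be the projection of $\hat L^{(\nu)}(V)$ onto $I$, and define
$$G(V)=\sum_\nu\beta_\nu\operatorname{sig}(\tilde L^{(\nu)}).$$
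Let $Q$ be the total $\beta$-weight of the circuits for which the event in (8) occurs. Then $\mathbb EQ\le\kappa p$.

Suppose that $|V_j-h_j|\le\epsilon$ and $Q\le(r-r')/(Ke^K)$. Then $I$ contains $L^{(\nu)}(h+t)$ for all $\nu$ and $|t|\le r$, so projection changes no successful estimate. Let $q=\min_I\operatorname{sig}'$. Since $|(\log\operatorname{sig}')'|\le1$, the function $\operatorname{sig}$ varies by at most $qKe^K$ on $I$. Using (4) in the last step,
$$G(V)\le F(h+r')+qKe^KQ\le F(h+r')+q(r-r')\le F(h+r).$$
Likewise $G(V)\ge F(h-r)$. Markov's inequality now gives
$$\mathbb P\big[G(V)\notin[F(h-r),F(h+r)]\big]\le\Big(1+\frac{\kappa Ke^K}{r-r'}\Big)p=e^{O(H)}p.\tag{9}$$

Fix $0<\rho<\epsilon$ and apply Lemma 1 with $\tau=\rho/H$, which is allowed for large $H$. The bound (9) becomes $\exp(-\epsilon^2H^2/(2\rho^2)+O(H))$, with constants independent of the pipeline. For large $H$, this is less than $\Phi(-H)$.

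The model $f(y)=\mathbb I[G(V(y))\ge\lambda]$ therefore satisfies $P_\tau f\ge\Phi(H)$ on $A$ and $P_\tau f\le\Phi(-H)$ on $B$. Thus $S=\rho$ on $A$ and $S=-\rho$ on $B$. Let $\rho\uparrow\epsilon$. ∎

### C.2 Obstructions to a single model

**Lemma 3** (Many Orthogonal Alternatives). *Let $S$ be a single model of resolution $H$, let $D>0$, and let $\mathbf e_1,\dots,\mathbf e_k$ be orthonormal, with $k\ge2$. Put*
$$\omega=\omega(H,k)=\frac{3H}{\sqrt{\log k}}+\frac{k^{-1/4}}{\varphi(H)}.$$
*Then, for every $x$,*
$$\min_iS(x+D\mathbf e_i)-D\omega\ \le\ S(x)\ \le\ \max_iS(x+D\mathbf e_i)+D\omega .$$

*Proof.* If $\tau\le D\sqrt{2/\log k}$, use $|S|\le\tau H$. Otherwise, consider the likelihood ratios of $\mathcal N(x+D\mathbf e_i,\tau^2I)$ with respect to $\mathcal N(x,\tau^2I)$. Under the latter law they are independent, with mean $1$ and variance $e^{D^2/\tau^2}-1\le(D/\tau)^2\sqrt k$. By Cauchy–Schwarz,
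$$\Big|P_\tau f(x)-\frac1k\sum_iP_\tau f(x+D\mathbf e_i)\Big|\le\frac D\tau\,k^{-1/4}.$$
The map $t\mapsto\tau[\Phi^{-1}(t)]_H$ is nondecreasing and $\tau/\varphi(H)$-Lipschitz, which proves the claim. ∎

The next lemma lets finite probits imitate pinning, however many variables are involved.

**Lemma 4** (Finite Probits Suffice). *For a bounded family and $\eta>0$, there is $T>0$ with the following property. Suppose that $u,u'\in[-\infty,\infty]^m$ satisfy, for every $i$, at least one of*
$$u_i'\ge u_i+\eta,\qquad u_i'\ge T,\qquad u_i\le-T.$$
*Suppose also that the first holds, with finite values, at the target. Then $L(u)\le L(u')$.*

*Proof.* Let $\Delta$ and $w$ bound the degrees and edge weights. Choose $T$ so that $1-\Delta e^{\Delta w-T}\ge e^{-\eta/2}$. Among the variables other than $j$, let $U^+$ contain those with $u_i'\ge T$, and let $U^-$ contain the remaining ones with $u_i\le-T$. Put $U=U^+\cup U^-$.

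By monotonicity we may raise $u$ and lower $u'$. We may therefore assume that $(u_i,u_i')=(\infty,T)$ on $U^+$ and $(u_i,u_i')=(-T,-\infty)$ on $U^-$. Outside $U$, both vectors are finite and $u_i'\ge u_i+\eta$.

Fix $v\notin U$. Let $E$ be the event that its neighbors in $U^+$ are true and its neighbors in $U^-$ are false. By (3) and $\theta(T)\ge T$, under either distribution $E$ has probability at least $e^{-\eta/2}$ given any assignment outside $U$.

Now condition on an assignment $\zeta$ outside $U\cup\{v\}$. By Bayes' rule, further conditioning on $E$ changes the log-odds of $v$ by at most $\eta/2$. Given $E$ and $\zeta$, that log-odds is (3). For $\zeta\le\zeta'$, the value of (3) under $(u',\zeta')$ exceeds its value under $(u,\zeta)$ by at least $\eta$. Hence the two marginal distributions outside $U$ satisfy Holley's condition. ∎

### C.3 Proof of Theorem 1

**Upper bound.** Since $\Gamma_H\le r$, assume $r_*<r$. Choose $s>r_*$ and $\epsilon>0$ with $r':=s+\epsilon<r$. There is no hysteresis at $s$, so some $\ell$ satisfies $L_\ell^+(u-s)\le L_\ell^-(u+s)$ for all circuits and all $u$.

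Put $\hat L(V)=L_\ell^+(V-s)$. If $|V_i-h_i|\le\epsilon$ for every variable at distance less than $\ell$, then
$$L(h-r')\le L_\ell^+(V-s)\le L_\ell^-(V+s)\le L(h+r').\tag{10}$$
With degrees bounded by $\Delta$, there are at most $\kappa=(\Delta+1)^\ell$ such variables, so (8) holds. Apply Lemma 2, and let $s\downarrow r_*$ and $\epsilon\uparrow r-r_*$.

**The gain is nonnegative.** Let $H>r$ and $0<\eta<H-r$. Take any circuit, give every variable the probit $x\in\mathbb R$, and set $\lambda=F(0)$. By (4), $r+\eta\in A$ and $-r-\eta\in B$. Single models are $1$-Lipschitz, so $\rho_H\le r+\eta$. Thus $\Gamma_H\ge0$ for every family. This settles the case $r_*=0$.

**Lower bound.** The idea is to make every sphere around the target a separate switch that can cut off the remote evidence.

Fix $0<s<\min\{r,r_*\}$, a number $\alpha\in(0,1)$, and $\eta>0$ with $s':=s+2\eta<r_*$. Take $T$ from Lemma 4 and let $H\ge T+2r$. For every $k$, there are a circuit and a vector $u$ with
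$$L^+_{k+1}(u-s')>L^-_{k+1}(u+s').\tag{11}$$
By the last inequality in (2), we may take $u_j=0$. Fix a finite $\eta$-net of $[-T-r,T+r]$ containing $0$ and both endpoints. Let $\bar u_v$ be a point of the net nearest to $u_v$.

On $\mathbb R^{k+1}$, with coordinates $x_0,\dots,x_k$, give variable $v$ the affine probit
$$\begin{cases}
\alpha x_0,&v=j,\\
\bar u_v+\alpha x_0-\sqrt{1-\alpha^2}\,x_i,&\operatorname{dist}(v,j)=i\in\{1,\dots,k\},\\
T+r,&\operatorname{dist}(v,j)>k.
\end{cases}$$
This uses $O(k)$ distinct models. With $D=2(T+r)/\sqrt{1-\alpha^2}$, put
$$x^{\rm in}=\frac{r-s}{\alpha}\,\mathbf e_0,\qquad x_i^{\rm out}=-x^{\rm in}+D\mathbf e_i\quad(1\le i\le k).$$

The vector $h(x^{\rm in})-r$ equals $\bar u_v-s$ within distance $k$, and equals $T$ beyond. If $u_v\le T+r$, then $\bar u_v-s\ge u_v-s'+\eta$. Otherwise $\bar u_v-s\ge T$. Lemma 4 gives
$$L(h(x^{\rm in})-r)\ge L^+_{k+1}(u-s').\tag{12}$$

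The vector $h(x_i^{\rm out})+r$ equals $\bar u_v+s$ at distances below $i$. This value is at most $u_v+s'-\eta$ or at most $-T$. At distance $i$, the vector is at most $-T$. Use Lemma 4 to compare it with the vector equal to $u+s'$ below distance $i$, to $-\infty$ at distance $i$, and to $+\infty$ beyond. The pinned sphere separates the target from everything beyond it, so
$$L(h(x_i^{\rm out})+r)\le L_i^-(u+s')\le L^-_{k+1}(u+s').\tag{13}$$

By (11)–(13), some threshold puts $x^{\rm in}$ in $A$ and every $x_i^{\rm out}$ in $B$. Let $S$ be a single model of any resolution $H'$. Its Lipschitz bound between $x^{\rm in}$ and $-x^{\rm in}$, followed by Lemma 3 at $-x^{\rm in}$, gives
$$\tfrac12\Big(S(x^{\rm in})-\max_iS(x_i^{\rm out})\Big)\le\frac{r-s}{\alpha}+\frac D2\,\omega(H',k).\tag{14}$$
Take $H'=H$, let $k\to\infty$, and then let $\alpha\uparrow1$. This proves $\Gamma_H\ge s$ for all $H\ge T+2r$, which completes the proof of the limit.

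For the last assertion, choose $s>s_0$ and $\alpha$ with $(r-s)/\alpha<r-s_0$. If $H'\le c\sqrt{\log k}$, then
$$\omega(H',k)\le3c+\sqrt{2\pi}\,k^{c^2/2-1/4}.$$
For a small fixed $c$ and all large $k$, the right side of (14) is less than $r-s_0$. ∎

## D Omitted Proofs in Section 5

### D.1 Proof of Theorem 2

Put $b=\Delta-1$. The function $\psi_w$ is bounded and concave on $[0,\infty)$, with $\psi_w(0)=0$ and $\psi_w'(0)=\tanh(w/4)$. Hence $t_*>0$ exactly when $b\tanh(w/4)>1$.

**Upper bound.** Suppose that $\gamma:=\theta(s)-t_*>0$. Fix $\ell\ge2+bw/(2\gamma)$, any circuit in $\mathcal B_{\Delta,w}$, and any $u$. Evaluate the left and right sides of (1) on the self-avoiding-walk tree, obtaining log-odds $Y_v^+$ and $Y_v^-$. Leaves that close cycles are pinned identically on both sides, so their messages cancel.

For every other node of depth less than $\ell$, put $y_v=(Y_v^+-Y_v^-)_+/2$. At depth $\ell-1$ we have $y_v\le bw/2$. At depths $1,\dots,\ell-2$, equations (2), (5) and (6) give
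$$y_v\le\big(b\,\psi_w(\max_cy_c)-\theta(s)\big)_+\le\big(\max_cy_c-\gamma\big)_+ ,$$
where an empty maximum is $0$. Thus $y_c=0$ at depth one. At the root, $Y_j^+-Y_j^-\le-2\theta(s)<0$. There is therefore no hysteresis at $s$, and $r_*\le\theta^{-1}(t_*)$.

**Lower bound.** Assume $t_*>0$, and let $y_*>0$ attain the maximum that defines it. Take the full $b$-ary tree of depth $\ell$. Put both implications on every edge, each with weight $w/2$. Set $u=0$ and $s=\theta^{-1}(t_*)$.

With probits $u-s$, the recursion is $Y_v=-t_*+\sum_c\psi_w(Y_c)$. Since $b\psi_w(y_*)-t_*=y_*$, true leaves give $Y_v\ge y_*$ everywhere. Symmetrically, probits $u+s$ and false leaves give $Y_v\le-y_*$. Thus (1) holds for every $\ell$.

**Homogeneous circuits.** On the same tree, let the levels alternate between antecedents and consequents, with one rule of weight $w$ on each edge. Define $u_0$ and $s$ by
$$\theta(u_0\pm s)=\Delta w/2\pm t_*.$$
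Set $u=u_0$ on antecedents and $u=-u_0$ on consequents. Put $\tilde Y=Y-w/2$ on antecedents and $\tilde Y=Y+w/2$ on consequents. With probits $u\pm s$, equation (5) becomes
$$\tilde Y_v=\pm t_*+\sum_c\psi_w(\tilde Y_c).$$
The preceding argument gives hysteresis at $s$, which is the stated bound. The claim about the gain follows from Theorem 1. ∎

### D.2 Proof of Theorem 3

**Part 1.** We showed in C.3 that $\Gamma_H\ge0$ for $H>r$. By Lemma 2, it suffices to prove $\epsilon$-decodability for every $\epsilon\in(0,r)$. Take any $r'\in(\epsilon,r)$ and $\hat L=L$. Let $V$ be a reading of $h$, with parameter $\xi$.

For a child $c$ of the target, (5) expresses $Y_c(u)$ as a sum $\sum_ig_i(u_i)$, where each $g_i$ is $\theta$ or $\psi_{ci}\circ\theta$. On $[-H-r,H+r]$ we have $g_i'>0$ and
$$|(\log g_i')'|\le\theta'+|\theta''|/\theta'\le H+r+3\le\xi .$$
Integrating, for $a$ and $a+t$ in this interval and either sign of $t$,
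$$g_i(a+t)-g_i(a)\le g_i'(a)\,\frac{e^{\xi t}-1}{\xi}.$$
Let $\pi_i\propto g_i'(h_i+\epsilon)$ be a probability vector. It follows that
$$Y_c(V)>Y_c(h+\epsilon)\quad\Longrightarrow\quad\sum_i\pi_i\,e^{\xi(V_i-h_i-\epsilon)}>1 .$$
By (7) and Markov's inequality, this event has probability at most $p$, whatever the number of summands. Applying the same argument to $-g_i(-\,\cdot\,)$ bounds the probability of $Y_c(V)<Y_c(h-\epsilon)$ by $p$.

Let $Q$ be the sum of $\bar w_{jc}$ over the children for which either event occurs. Then $\mathbb EQ\le2Wp$. If $|V_j-h_j|\le\epsilon$ and $Q\le r'-\epsilon$, then (4) and (5) give
$$L(h-r')\le L(h-\epsilon)-Q\le L(V)\le L(h+\epsilon)+Q\le L(h+r').$$
Thus (8) holds with $\kappa=1+2W/(r'-\epsilon)$.

**Part 2, upper bound.** Put $s=\theta^{-1}(W/2)$, and assume $s<r$, since otherwise there is nothing to prove. By (2) and (3),
$$L_1^+(u-s)-L_1^-(u+s)\le W-2\theta(s)=0 .$$
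So (10) holds with $\ell=1$, and only the target needs to be read accurately. The family is $\epsilon$-decodable, with $\kappa=1$, for every $\epsilon<r-s$. Lemma 2 gives the bound.

**Part 2, lower bound.** Fix $0<s<\min\{r,\theta^{-1}(W/2)\}$, and define
$$\chi(y)=\log\frac{1+e^y}{1+e^{y-W}} .$$
This function is positive and increasing. It tends to $W$ as $y\to\infty$ and is asymptotic to $(1-e^{-W})e^y$ as $y\to-\infty$. By (5), across a rule of weight $W$, an antecedent child sends the message $\chi(y)$ and a consequent child sends $-\chi(-y)$.

Take any $H\ge3r$ with $\chi(\theta(H-r))>2\theta(s)$. Put $c_0=\chi(-\theta(r))$ and $c_1=\chi(-\theta(2r))$, so that $c_1<c_0$. For integers $k$ and $n$, build the following homogeneous tree of depth three, with all weights equal to $W$:

- The target has probit $x_0$ and implies a hub, whose probit is $-H$.
- For each $i\le k$, a group of $\lceil e^{n(c_0+c_1)/2}\rceil$ variables with probit $0$ each imply the hub.
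- Each variable in group $i$ also implies $n$ private leaves with probit $x_i$.

Let $x^{\rm out}=-(r-s)\mathbf e_0$ and $x_i^{\rm in}=(r-s)\mathbf e_0+3r\mathbf e_i$. Fix $k$ and let $n\to\infty$.

At $h(x^{\rm out})+r$, every group variable has log-odds $\theta(r)-nc_0$. Their total message to the hub tends to $0$, so
$$L(h(x^{\rm out})+r)\longrightarrow\theta(s)-\chi(\theta(H-r))<-\theta(s).$$
At $h(x_i^{\rm in})-r$, the variables of group $i$ have log-odds $-\theta(r)-nc_1$. Their total message tends to infinity, and the other groups send positive messages, so
$$L(h(x_i^{\rm in})-r)\longrightarrow-\theta(s).$$

For large $n$, some threshold therefore puts every $x_i^{\rm in}$ in $A$ and $x^{\rm out}$ in $B$. Lemma 3 at $(r-s)\mathbf e_0$ and the Lipschitz bound give
$$\rho_H\le r-s+\tfrac32\,r\,\omega(H,k).$$
Letting $k\to\infty$ proves $\Gamma_H\ge s$ for all large $H$. ∎
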